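# How Strong Must the Victim Be? Thresholds for the Tyranny of the Weak

Claude

*Autonomous unpublished manuscript*

Gilboa and Samet showed that a player confined to connected finite automata can extract the surplus of an undiscounted repeated game from an unboundedly rational opponent. We ask how wide the gap between the players has to be. The weak player has $n$ states. The strong player has $m\ge 4n$ states and $d\ge2$ actions, and some outcome pays him more than his pure minmax level. For $m$ up to a small constant times $d^n$, a folk theorem holds in trembling-hand perfect equilibria. For $m$ beyond $\mathrm{poly}(n)\,d^n$ and large $n$, all such equilibria give the weak player nearly the whole surplus. If her automata need not be connected, and the strong player is not indifferent among his actions when minmaxed, the same transition occurs, but only when $\log\log m$ is of order $n\log n$.

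## 1. Introduction

Being the more capable player can be a handicap. In the model of Gilboa and Samet (1989), one player must use a connected automaton, in which every state can be reached from every other, while her opponent is unrestricted. The opponent then has a dominant strategy, which best replies to all her automata. She can therefore dictate terms. They called this the tyranny of the weak.

Their argument compares a finite mind with an infinite one. Suppose instead that both are finite, with $n$ states for the weak player and $m$ for the strong one. How large must $m$ be before the strong player's caution, that is, his avoidance of weakly dominated strategies, forces him to submit?

Consider the battle of the sexes, with the weak player choosing rows:

| | L | R |
|---|---|---|
| **T** | (2,1) | (0,0) |
| **B** | (0,0) | (1,2) |

The strong player would like to insist on R. But "always R" is weakly dominated as soon as $m\ge n+2$. An $n$-state opponent who meets R with T in the first $n$ stages will do so forever, and switching to L at that point cannot hurt him. This suggests that a very small advantage in size is already fatal.

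In fact he can hold out until $m$ is of order $2^n$. He does so by spending nearly all his states on a long list of passwords, which he recites before settling on R. Each password unlocks a reward from some possible opponent. To make room for a concession he would have to drop a password, so the resulting strategy is undominated. In this way he can imitate any fixed connected automaton that is capable of earning more than his minmax payoff. The excuse fails once he has room for all the passwords that an $n$-state opponent could ask for. In the example, he can get nearly 2 in a perfect equilibrium when $m$ is a small constant times $2^n$. A further polynomial factor of memory leaves him with about 1 in every perfect equilibrium.

We also ask what connectedness contributes. Without it an experiment may be punished forever, and the argument from a dominant strategy is unavailable. Under a mild condition on payoffs the tyranny nevertheless survives, provided that the bound $n$ is known. The weak player displays so many of her states that she cannot be hiding a trap where it matters. But the strong player's resistance now lasts until $m$ is doubly exponential in $n\log n$.

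Thresholds between automata of unequal sizes have been studied mainly for zero-sum games. Ben-Porath (1993) showed that a subexponential advantage is asymptotically worthless there. Neyman and Spencer (2010) located the exponential size at which the larger automaton effectively foresees the smaller one's moves, and Makarov (2020) obtained the bound $\mathrm{poly}(n)2^n$ for matching pennies. Our Lemma 3 adapts Makarov's random list of trial devices to general payoffs. These works concern what a large automaton can achieve. Our main task is to determine what it can refuse to do without being dominated, and a lower bound on the size of a dominant strategy would not settle that. Fortnow and Whang (1994) study domination under computational restrictions. For related reputation results see Aumann and Sorin (1989), Cripps and Thomas (1995), and Watson (1996).

Several of our tools are borrowed. Exhausting a player's memory to prevent a deviation is an idea of Neyman (1985, 1998) and Papadimitriou and Yannakakis (1994). There it is the equilibrium opponent who fills the memory, whereas here it is filled by much smaller opponents who appear only as trembles. Identifying a machine by accounting for all its states is the method of checking experiments (Moore, 1956; Chow, 1978). Lehrer (1988) used de Bruijn sequences in repeated games, and counters with addressed digits are familiar from Stockmeyer (1974).

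Section 2 gives the model and the results, and Section 3 the proofs. Section 4 notes what remains open.

## 2. Framework and Results

A stage game $G$ has players $a$ (the weak player, "she") and $r$ ("he"), finite action sets $S_a,S_r$, and payoffs $u_a,u_r$ on $S=S_a\times S_r$. The pure minmax levels are
$$v_r=\min_{s_a}\max_{s_r}u_r(s_a,s_r),\qquad v_a=\min_{s_r}\max_{s_a}u_a(s_a,s_r).$$
Fix an action $p\in S_a$ attaining $v_r$. We assume throughout that
$$d=|S_r|\ge2\quad\text{and}\quad \max_S u_r>v_r .$$
The second condition is the one under which Gilboa and Samet prove the tyranny. It implies that Player $a$ has an action other than $p$. Let $F$ be the convex hull of the stage payoff pairs, and let
$$w_a=\max\{x:(x,y)\in F,\ y\ge v_r\}.$$

A *strategy* maps finite histories of the opponent's actions to actions. The payoff $\pi_i$ is the lower limit of the average stage payoffs. An *automaton* has finitely many states, one of them initial, an action at each state, and a deterministic transition for each state and each action of the opponent. It is *connected* if every state can be reached from every other. A *cycle* of an automaton is a nonempty sequence of action pairs that it can play while going from some state back to that state.

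Let $\Sigma_a(n)$ be the set of strategies of Player $a$ induced by connected automata with at most $n$ states. Let $\overline\Sigma_a(n)$ be defined likewise without connectedness. Let $\Sigma_r(m)$ be the set of strategies of Player $r$ induced by automata with at most $m$ states. Automata inducing the same strategy are identified. We obtain two finite games: $G(n,m)$, with strategy sets $\Sigma_a(n)$ and $\Sigma_r(m)$, and $\overline G(n,m)$, with strategy sets $\overline\Sigma_a(n)$ and $\Sigma_r(m)$.

An equilibrium of either game, pure or mixed, is *perfect* if it is a limit of completely mixed pairs to which its strategies are best replies (Selten, 1975).

A strategy of Player $r$ *imitates* an automaton $\gamma$ if there is a $T$ such that, after every history of length $T$, it continues as $\gamma$ does from one of its states. Our first result says when the strong player can rationally behave like a weak one.

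**THEOREM A.** *Let $\gamma$ be a connected automaton of Player $r$ having a cycle with average payoffs $(x,y)$, where $y>v_r$. There is a constant $C$ such that the following holds in $G(n,m)$ if $C\le m\le d^{\,n-C}$, and in $\overline G(n,m)$ if $n\ge C$ and $C\le m\le 2^{n^{n/C}}$. Some $\beta\in\Sigma_r(m)$*

1. *imitates $\gamma$;*
2. *is the unique best reply in $\Sigma_r(m)$ to some mixed strategy of Player $a$;*
3. *is a best reply to some $\alpha\in\Sigma_a(n)$, with resulting payoffs $(x,y)$.*

This leads to the threshold for connected automata.

**THEOREM B.** *Let $\varepsilon>0$.*

(i) *For each $(x,y)\in F$ with $x>v_a$ and $y>v_r$ there is a $C$ such that, whenever $4n\le m\le d^{\,n-C}$, the game $G(n,m)$ has a pure perfect equilibrium with payoffs within $\varepsilon$ of $(x,y)$.*

(ii) *There is a $C$ such that, whenever $n\ge C$ and $m\ge n^Cd^{\,n}$, every perfect equilibrium of $G(n,m)$ pays Player $a$ between $w_a-\varepsilon$ and $w_a$.*

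For a given $m$, the whole change thus takes place as $n$ crosses an interval of length $O(\log\log m)$ around $\log_d m$.

We next drop connectedness. Say that $G$ *admits penance* if the minmax action $p$ can be chosen so that $u_r(p,\cdot)$ is not constant. The battle of the sexes, the prisoner's dilemma, and all games without payoff ties have this property.

**THEOREM C.** *Suppose that $G$ admits penance, and let $\varepsilon>0$. For all large $n$ there is an $\alpha^*\in\Sigma_a(n)$ with the following property. If $\sigma$ is a strategy of Player $r$, of any complexity, which no other strategy weakly dominates against $\overline\Sigma_a(n)$, then $\pi_a(\alpha^*,\sigma)\ge w_a-\varepsilon$.*

**THEOREM D.** *Let $\varepsilon>0$.*

(i) *For each $(x,y)\in F$ with $x>v_a$ and $y>v_r$ there is a $C$ such that, whenever $n\ge C$ and $4n\le m\le 2^{n^{n/C}}$, the game $\overline G(n,m)$ has a pure perfect equilibrium with payoffs within $\varepsilon$ of $(x,y)$.*

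(ii) *If $G$ admits penance, there is a $C$ such that, whenever $n\ge C$ and $m\ge 2^{n^{Cn}}$, every perfect equilibrium of $\overline G(n,m)$ pays Player $a$ between $w_a-\varepsilon$ and $w_a$.*

## 3. Proofs of the Theorems

Let $\Delta$ bound the difference between any two stage payoffs of the same player. The set $\overline\Sigma_a(n)$ has at most $A_n=(|S_a|n^d)^n$ elements. We use the fact that two states of a $K$-state automaton which induce different strategies act differently after some history of length at most $K-2$ (Moore, 1956).

Let $c$ be a finite sequence of action pairs with average payoffs $(x,y)$, where $y>v_r$, and choose $L$ with $L(y-v_r)>|c|\Delta$. Player $a$'s *enforcer* of $c$ repeats $c$ while her opponent does his part. It answers a departure by playing $p$ for $L$ stages and then restarting $c$.

**LEMMA 1.** *The enforcer is connected. From any of its states, the best payoff available to Player $r$ is $y$. An automaton that earns $y$ against it gives Player $a$ the payoff $x$. The same holds with the players exchanged.*

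*Proof.* Connectedness is clear. Measure Player $r$'s payoffs relative to $y$. A complete round of $c$ contributes zero. An interrupted round and its punishment contribute at most $|c|\Delta-L(y-v_r)<0$. The play of two automata is eventually periodic, so it yields $y$ only if there are finitely many interruptions. ∎

### 3.1. Proof of Theorem A

We construct $\beta$ together with a finite family of automata of Player $a$, called *tests*. The strategy $\beta$ will be a best reply to every test, and no other element of $\Sigma_r(m)$ will be. Then (2) holds for the uniform mixture of the tests. In this proof, constants may depend on $G$, on $\gamma$, and on the given cycle, which we call $c$.

For a state $s$ of an automaton of Player $r$, let $sh$ be the state reached after the history $h$. Let $\mathrm{out}_j(s)$ be the word of actions at $s,sp,\dots,sp^{j-1}$. Write $s\sim_j s'$ if $sh$ and $s'h$ have the same action whenever $|h|\le j$. Name two of Player $r$'s actions $0$ and $1$.

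*The core.* Let $\gamma$ have $k$ states. The *core* is the minimal automaton of the strategy "play $0^k1$ regardless of the opponent, then start $\gamma$." Let $o$ be its initial state and $K\le 2k+1$ its size. Put
$$M=m-K,\qquad R=4k+4 .$$

A $k$-state automaton that plays $0$ for $k$ successive stages against $p$ goes on playing $0$ against $p$. Hence $\mathrm{out}_{k+1}(oh)\ne0^k1$ for every nonempty $h$. In particular, the core never returns to $o$.

Call a state $s$ of any automaton of Player $r$ *marked* if $\mathrm{out}_{k+1}(sh)=0^k1$ for some $h$ with $1\le|h|\le k+3$. Being marked is preserved by $\sim_{2k+3}$, and no core state is marked.

**LEMMA 2.** *Suppose that an automaton with at most $m$ states has $M$ distinct marked states and a state $o'\sim_R o$. Then its remaining states form a copy of the core, closed under transitions, in which $o'$ corresponds to $o$. Moreover, $o'$ is the only state $s$ with $s\sim_R o$.*

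*Proof.* For each core state $g$ choose a shortest $h_g$ with $oh_g=g$, and put $g'=o'h_g$. Since $|h_g|\le2k$, we have $g'\sim_{2k+4}g$. The $K$ states $g'$ are thus unmarked, and they are distinct by Moore's bound. So they are all the remaining states.

For $t\in S_a$ we have $g't\sim_{2k+3}gt$. Hence $g't$ is unmarked and equals $g_1'$ for some core state $g_1\sim_{2k+3}gt$. Minimality gives $g_1=gt$. The same reasoning proves the last assertion. ∎

*Examinations.* In both constructions $\beta$ consists of the core and states $e_1,\dots,e_M$, with $e_1$ initial. We write $e_{M+1}=o$.

Let $s$ be a state of $\beta$ and $h$ a history of length $R+2$. Extend $h$ by at most $K+1$ actions to a history $\bar h$ that takes $s$ to the core state where $c$ begins. This is possible for all the pairs we use, since $sh$ will be in the core or one move away from it, and $\gamma$ is connected.

The corresponding *examination for $s$* plays $\bar h$ and then repeats $c$, as long as Player $r$ answers as $\beta$ would from $s$. Any other answer is an *offense*. He *passes* if he gets through $\bar h$ without offense. A state $s'$ that passes all examinations for $s$ satisfies $s'\sim_{R+1}s$.

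An examination has at most $H$ states, where $H$ is a constant. Fix $L$ with $L(y-v_r)>H\Delta$. Each test will consist of a *gate*, an examination that begins when the gate opens, and a punishment for offenses.

#### The construction for $G(n,m)$

Put $\ell=\lceil\log_d m\rceil+1$ and $N=\ell+K+1$. For large $m$ we have $M>N$, and so $M+N+K+1\le d^\ell$.

Take a de Bruijn cycle of order $\ell$ over $S_r$, that is, a cyclic word containing each word of length $\ell$ exactly once. Reading backward from the occurrence of $\mathrm{out}_\ell(o)$, we obtain actions $z_i$, for $i\ge1-N-K$, such that:

- $z_{M+1}z_{M+2}\cdots$ is the output of $o$ against constant $p$;
- the words $f_i=z_i\cdots z_{i+\ell-1}$, for $1-N-K\le i\le M+1$, are distinct.

The state $e_i$ plays $z_i$. It moves to $e_{i+1}$ on $p$, and to $o$ on any other action. Thus $\beta$ imitates $\gamma$, and $e_1,\dots,e_M$ are marked.

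There are two kinds of gates, and both play only $p$.

*Sliding gates.* For $1\le i\le M$ let $W_i=z_i\cdots z_{i+N-1}$. The gate opens when the last $N$ actions played inside it spell $W_i$. It needs $N$ states, which record the longest prefix of $W_i$ that has just been played. It is followed by an examination for $e_1p^{i+N-1}$.

*Rigid gates.* For $1\le j\le N$ let $U_j=z_{j-N-K}\cdots z_{j-1}$. The gate is a chain of $N+K$ states that demands $U_j$ letter by letter and goes back to its beginning after any mismatch. It is followed by an examination for $e_j$. The initial state of this test is the one reached when the letters up to $z_0$ have been matched.

We combine every gate with every examination of the indicated kind. After an offense, a test plays $p$ for $L$ stages and goes to the beginning of its gate. All tests are connected and have $\log_d m+O(1)$ states, so they belong to $\Sigma_a(n)$ when $C$ is large.

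As in Lemma 1, no strategy earns more than $y$ against a test, and an automaton that never passes its examination earns less. Since the $f_i$ are distinct, $\beta$ opens each gate exactly when it reaches the state being examined. So $\beta$ is a best reply to every test, with payoffs $(x,y)$. This proves (3).

Now let $\beta'$ have at most $m$ states and be a best reply to every test. Let $e_1'$ be its initial state, and put $e'_j=e_1'p^{j-1}$.

Since $\beta'$ opens every sliding gate, it has states $q_1,\dots,q_M$ with $\mathrm{out}_N(q_i)=W_i$. These are distinct. Call its other states *spare*; there are at most $K$ of them.

*Step 1. Let $1\le i\le M-K$. If $\mathrm{out}_{\ell+K}(s)=\mathrm{out}_{\ell+K}(s')=z_i\cdots z_{i+\ell+K-1}$, then $sp^K=s'p^K$.*

Otherwise, for each $0\le j\le K$, the states $sp^j$ and $s'p^j$ are different and both emit $f_{i+j}$. Among $q_1,\dots,q_M$ only $q_{i+j}$ emits this word, so one of the two is spare. This gives $K+1$ distinct spare states, which is impossible.

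*Step 2. For $j\le N$ we have $e'_j\sim_{R+1}e_j$.*

The first $K+1$ subwords of length $\ell$ in $U_j$ are words $f_i$ with $i\le0$. A state emitting $U_j$ would therefore lead through $K+1$ spare states. Hence $\beta'$ can never open a rigid gate from its beginning. It must pass the examination at the first attempt, and it does so from $e'_j$. This holds for every examination for $e_j$, which proves the claim. In particular, $\mathrm{out}_N(e'_1)=W_1$.

*Step 3. For $i\le M-K$ we have $\mathrm{out}_N(e'_i)=W_i$.*

If this holds for $i-1$, then $e'_i$ emits the first $N-1=\ell+K$ letters of $W_i$. By Step 1, $e'_ip^K=q_ip^K$, so the last letter is also correct.

It follows that $\beta'$ plays $z_1\cdots z_{M+\ell}$ against constant $p$. Hence $e'_j$ emits $f_j$ for all $j\le M$, and these $M$ states are distinct.

*Step 4. For $N<j\le M$ we have $e'_j\sim_{R+1}e_j$.*

Put $i=j-N$. Whenever the sliding gate for $W_i$ opens, $\beta'$ is at a state $sp^N$ with $\mathrm{out}_N(s)=W_i$. By Steps 1 and 3, this state is $e'_ip^N=e'_j$. So $e'_j$ passes every examination for $e_j$.

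The states $e'_1,\dots,e'_M$ are now known to be distinct and marked, and to play $z_1,\dots,z_M$. Also $e'_Mp\sim_Ro$, and $e'_jt\sim_Ro$ for all $j\le M$ and $t\ne p$. By Lemma 2, $\beta'$ is a copy of $\beta$.

#### The construction for $\overline G(n,m)$

Here the list of passwords is replaced by a very long count, of which each test verifies a small part.

Let $b$ be a large integer. An *index* is one of the $I=16^b$ binary words of length $4b$. An *address* is a function from indices to binary words of length $b$. List the $J=2^{bI}$ addresses as $\varphi_0,\dots,\varphi_{J-1}$. We build a word in three layers.

- A *field* is a word $(\iota,\xi,\tau)$ consisting of an index, a value $\xi\in\{0,1\}^b$, and a tag $\tau\in\{0,1,\#\}$.
- *Record $j$ with tag $\tau$* consists of the $I$ fields $(\iota,\varphi_j(\iota),\tau)$, in lexicographic order of $\iota$.
- *Block $\nu$*, for $0\le\nu<2^{J-1}$, consists of records $0,\dots,J-1$. Record $0$ has tag $\#$. The tag of record $j\ge1$ is the $j$th least significant binary digit of $\nu$.

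Write the blocks in increasing order. Then encode the symbols $0,1,\#$ by the action words $0^k100$, $0^k110$, $0^k111$. Call the result $Z$, and let $B$ be the length of an encoded block.

Subwords of $Z$ of length $3B$ at different positions are different. Indeed, $111$ occurs only in the code of $\#$, and the first $\#$ of a block is recognizable by the absence of $111$ from the preceding $B/2$ letters. So any such subword displays a complete block at a recognizable place, and the block reveals its own number.

Suppose that $M\le|Z|$, and let $z_1\cdots z_M$ be the last $M$ letters of $Z$. The state $e_i$ of $\beta$ plays $z_i$ and moves to $e_{i+1}$ on every action. Again $\beta$ imitates $\gamma$.

*Scanners.* A *scanner* reads one field at a time, and its number of states is bounded by an absolute constant. Its move on $(\iota,\xi,\tau)$ may depend arbitrarily on its state, on $\iota$, and on $\tau$. It may depend on $\xi$ only through the truth values of $\xi=\varphi(\iota)$ for four fixed addresses $\varphi$.

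A scanner can be run, action by action, on $O(I)$ states. While reading the index, store the prefix read so far, which has fewer than $2I$ possibilities. Then discard $\iota$, retaining only the four words $\varphi(\iota)$ and the scanner's transition table for this $\iota$, which has bounded size. While reading the value, store four comparison flags and the unread suffixes of the four words. These suffixes have fewer than $2\cdot16^b=2I$ joint possibilities. Decoding costs a further constant factor. The resulting automaton knows its position within the field and detects incorrectly encoded fields.

Each of the following tasks needs only a bounded number of flags. Scanners begin reading $Z$ as though a record with address $\varphi_{J-1}$ had just ended.

(a) For one fixed index, check that a field with this index is followed by a field with the cyclically next index.

(b) For one fixed $j$, check each value and tag in any record that follows a record with address $\varphi_{j-1}$, subscripts being taken modulo $J$. The values must agree with $\varphi_j$. The tag must be $\#$ if $j=0$. Otherwise it must differ from the tag of record $j$ in the previous block exactly when records $1,\dots,j-1$ of the current block all have tag $0$. For the first block, the previous tag is taken to be $1$.

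(c) Recognize the end of $Z$: a record with address $\varphi_{J-1}$ is completed, and there has been no tag $0$ since the last $\#$.

(d) Anticipate the fields whose distance from one fixed field is a multiple of four blocks. It suffices to count blocks modulo 4 and to compare the last completed address and the last index with fixed ones.

We call the tasks (a) and (b) *checks*. One check, together with (c) and (d), involves at most four addresses, so a single scanner performs all three. No check objects to $Z$. If a word first departs from $Z$ in some field, then either that field is incorrectly encoded or some check objects by the end of it.

*The tests.* For each check, each $i\le M$, and each $t\in S_a$, form the following gate. It runs the scanner, starting from the state reached after the part of $Z$ that precedes $z_1$. Using (d), it plays $t$ at one fixed position in each anticipated field, and $p$ otherwise. The field and position are chosen so that, along $z_1\cdots z_M$, the action $t$ is used at the stages congruent to $i$ modulo $4B$.

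An objection or an encoding error is an offense. If the end is recognized without offense, an examination for $o$ follows. Every offense is punished by playing $p$ forever.

These tests have at most $C_1I$ states, for a constant $C_1$. Take the largest $b$ with $C_116^b\le n$. Then $I>n/(16C_1)$ and $|Z|\ge2^J=2^{I^{I/4}}$. So $M\le|Z|$ in the stated range, if $C$ is large.

A gate departs from $p$ at most once per field. For large $b$, staying in it forever therefore yields less than $y$. An offense yields at most $v_r$. Hence $\beta$, which earns $y$, is a best reply to every test.

To obtain (3), take a test with $t=p$. Replace its punishment by $L$ stages of $p$ followed by a return to the initial state, and delete unreachable states. The result is connected, and as before no strategy earns more than $y$ against it.

Now let $\beta'$ have at most $m$ states and be a best reply to every test. It commits no offense against any of them. Since every first departure from $Z$ is caught by some check, we have the following.

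> (∗) For all $i$ and $t$, against the sequence that has $t$ at the stages congruent to $i$ modulo $4B$ and $p$ elsewhere, $\beta'$ plays $z_1\cdots z_M$ and then reaches a state $\sim_R o$.

Let $e'_1$ be the initial state of $\beta'$, and put $e'_j=e'_1p^{j-1}$ and $o'=e'_{M+1}$. Apply (∗) with $t=p$. Each $e'_j$ with $j\le M$ is marked, because between $1$ and $k+3$ stages later a codeword begins or $o'$ is reached. These states are distinct, since a repetition would put the unmarked state $o'$ among them. Lemma 2 therefore applies.

It remains to show that $e'_it=e'_{i+1}$ for all $t$. We use induction on $i$, and put $s=e'_it$. By the induction hypothesis, the sequence in (∗) brings $\beta'$ to $e'_i$ at stage $i$, and hence to $s$ at stage $i+1$.

If $M-i<4B$, then $sp^{M-i}\sim_Ro$, so $sp^{M-i}=o'$. As the core never returns to $o$, this forces $s=e'_{i+1}$.

If $M-i\ge4B$, then $\mathrm{out}_{4B}(s)=z_{i+1}\cdots z_{i+4B}$. Since $B\ge 2k+4$, the state $sp^{3B}$ is marked. Hence $s=e'_j$ for some $j$ with $j+3B\le M$. Subwords of length $3B$ determine their positions, so $j=i+1$.

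Thus $\beta'$ is a copy of $\beta$. ∎

### 3.2. Proof of Theorem B

(i) By approximation we may assume that $(x,y)$ is the average of a finite sequence $c$ of action pairs. Let $\gamma$ be Player $r$'s enforcer of $c$, and take $\alpha$ and $\beta$ from Theorem A. Since $\beta$ imitates $\gamma$, Lemma 1 shows that Player $a$ cannot earn more than $x$ against it. So $(\alpha,\beta)$ is an equilibrium with payoffs $(x,y)$.

We show that $\alpha$ is also the unique best reply to a mixed strategy, even within $\overline\Sigma_a(n)$. The automaton $\alpha$ has a cycle of length at most $n$ on which Player $a$ averages some $x'\ge x>v_a$. For each history $h$ of Player $r$ of length $2n-1$, let $\beta_h$ play $h$, lead $\alpha$ to this cycle in at most $n-1$ moves, and then follow the cycle. If the opponent ever acts differently from $\alpha$, then $\beta_h$ minmaxes her forever. This takes fewer than $4n\le m$ states.

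Against $\beta_h$, the strategy $\alpha$ earns $x'$, while any strategy that acts differently along the play earns at most $v_a$. By Moore's bound, every other element of $\overline\Sigma_a(n)$ differs from $\alpha$ after some history of length at most $2n-2$. So $\alpha$ is the unique best reply to the uniform mixture of the $\beta_h$.

Perturb each player's strategy by putting weight $\delta$ on the mixture that singles out the opponent's strategy, and weight $\delta^2$ on the uniform distribution. For small $\delta$, both $\alpha$ and $\beta$ remain best replies. The equilibrium is therefore perfect.

(ii) We need a finite version of Gilboa and Samet's dominant strategy. For connected $\alpha$, let $V(\alpha)$ be Player $r$'s best payoff against it over all strategies. It equals his best average over cycles without repeated states. It does not depend on the initial state, and it is at least $v_r$.

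**LEMMA 3.** *There is a $C$ such that, for every $n\ge2$, some automaton with at most $n^Cd^n$ states earns $V(\alpha)$ against every $\alpha\in\Sigma_a(n)$.*

*Proof.* A *trial* is a pair $(h,h')$ of words over $S_r$, with $h'$ nonempty and $|h|+|h'|\le n$. There are at most $2nd^n$ trials. To run a trial with target $\theta$, play $h$ and then repeat $h'$, stopping when one repetition yields an average below $\theta$.

From every state of $\alpha\in\Sigma_a(n)$, some trial with target $V(\alpha)$ never stops: follow a shortest path to an optimal cycle without repeated states, and then go around it. Draw a list of $D=\lceil2nd^n\ln A_n\rceil+1$ trials independently and uniformly, and run them in succession. For a given $\alpha$, all of them stop with probability at most
$$\Bigl(1-\frac1{2nd^n}\Bigr)^D<\frac1{A_n}.$$
So one list succeeds against all of $\Sigma_a(n)$. It succeeds from every state, because $\Sigma_a(n)$ is closed under changes of the initial state.

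Let $\Theta$ be the set of averages of at most $n$ stage payoffs of Player $r$. Run the list with each target in $\Theta$, in decreasing order. Some trial never stops, at the latest when the target is $V(\alpha)$. The payoff is then at least $V(\alpha)$.

The automaton stores the target, the number of the trial, the position within it, and the payoff accumulated in the current repetition. This requires at most $(n+1)^{2|S|}nD$ states. ∎

Let $m\ge n^Cd^n$. Every strategy that Player $r$ uses in a perfect equilibrium is a best reply to a completely mixed strategy. By Lemma 3, it must earn $V(\alpha)$ against every $\alpha\in\Sigma_a(n)$.

Since $\max u_r>v_r$, some sequence $c$ has averages $x\ge w_a-\varepsilon$ and $y>v_r$. For large $n$ its enforcer is available to Player $a$, and by Lemma 1 it earns her $x$. Her equilibrium payoff is thus at least $w_a-\varepsilon$. It is at most $w_a$, because the payoff pair lies in $F$ and Player $r$ gets at least $v_r$. ∎

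### 3.3. Proof of Theorem C

We use Theorem C of Gilboa and Samet (1989): Player $r$ has a strategy $\sigma_0$ that earns at least $v_r$ against every finite automaton, connected or not.

Choose $c$ with averages $x\ge w_a-\varepsilon$ and $y>v_r$, rotated so that Player $a$'s first action is not $p$. Put $k=|c|$ and $L=n-k$. Choose $\rho\in S_r$ with $\eta=v_r-u_r(p,\rho)>0$, and let $n$ be so large that $\eta L\ge k^2\Delta$.

The automaton $\alpha^*$ repeats $c$ while Player $r$ complies. After a departure it enters a *lock* of $L$ states. There it plays $p$ until he has played $\rho$ in $L$ consecutive stages, and then it restarts $c$. This automaton is connected and has $n$ states.

Let $\sigma$ be undominated in the sense of the theorem, and put $\pi=\pi_r(\alpha^*,\sigma)$. The gain from an interrupted round is offset by the cost $\eta L$ of leaving the lock. So, if $T'$ of the first $T$ stages are spent in the lock, the sum of $u_r-y$ over these $T$ stages is at most $k\Delta-(y-v_r)T'$. If $\pi\ge y$, the lock stages and the interrupted rounds therefore have density zero, and Player $a$ earns $x$. It remains to exclude $\pi<y$.

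Call $\alpha\in\overline\Sigma_a(n)$ a *look-alike* if it generates the same infinite play against $\sigma$ as $\alpha^*$ does. Since $\overline\Sigma_a(n)$ is finite, all its other members have left this play by some stage $T_0$. We shall modify $\sigma$ only after a segment of this play longer than $T_0$, so that only look-alikes are affected.

*Case 1: $\pi\le v_r$.* After such a segment, let Player $r$ open the lock if necessary and then comply forever. If the opponent ever acts differently from $\alpha^*$, let him start $\sigma_0$. This earns at least $v_r$ against every look-alike, and $y>v_r$ against $\alpha^*$. So $\sigma$ is dominated.

*Case 2: $v_r<\pi<y$.* The play enters and leaves the lock infinitely often. Consider the last $L$ stages of a visit to the lock. A look-alike receives the constant input $\rho$ there, plays $p$ exactly $L$ times, and then plays another action. Its states at these $L$ stages are therefore distinct. Hence it has at most $k$ states whose action is not $p$.

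Relative to $v_r$, a completed visit to the lock contributes at most $-\eta L$ to Player $r$'s total. A stay of at most $k^2$ stages outside the lock contributes at most $k^2\Delta\le\eta L$. Since $\pi>v_r$, infinitely many stays are longer than $k^2$ stages. Choose one that begins after $T_0$.

During this stay, $k+1$ successive rounds of $c$ begin, each with an action other than $p$. Every look-alike is in the same state at two of these beginnings. It would therefore follow $c$ forever if Player $r$ did. Complying forever from the start of this stay earns $y>\pi$ against every look-alike. Again $\sigma$ is dominated. ∎

### 3.4. Proof of Theorem D

Part (i) follows from the proof of Theorem B(i), using the second range in Theorem A. That proof allowed Player $a$ all deviations in $\overline\Sigma_a(n)$. For part (ii) we need one more lemma.

**LEMMA 4.** *If $m\ge(n+1)^{A_n}$, then for every mixed strategy $\mu$ on $\overline\Sigma_a(n)$, some element of $\Sigma_r(m)$ is a best reply to $\mu$ among all strategies.*

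*Proof.* For each automaton in the support of $\mu$, record either its current state or the fact that the play has refuted it. This record takes at most $(n+1)^{A_n}$ values. It determines the conditional distribution of Player $a$'s next action, and it is updated from the actions played. Player $r$ thus faces a finite Markov decision problem.

Such a problem has a pure stationary policy that maximizes the lower limit of the expected average payoffs over all policies (Puterman, 1994, Chapter 9). This policy is an automaton of the required size, and its averages converge against each opponent. By Fatou's lemma, no strategy has a greater expectation of $\pi_r$. ∎

For a suitable $C$ and all large $n$, we have $(n+1)^{A_n}\le2^{n^{Cn}}$. Let $\beta$ be used in a perfect equilibrium of $\overline G(n,m)$. By Lemma 4, $\beta$ is a best reply among all strategies to some completely mixed strategy. Hence no strategy weakly dominates it. By Theorem C, Player $a$ can secure $w_a-\varepsilon$.

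Lemma 4 and the strategy $\sigma_0$ also show that Player $r$'s equilibrium payoff is at least $v_r$. So Player $a$'s is at most $w_a$. ∎

## 4. Possible Extensions

Theorem B locates the transition in $m$ up to a factor polynomial in $n$. Theorem D locates it up to a constant factor in $\log\log m$. We do not know what happens inside these windows, or whether penance is needed in Theorems C and D(ii).

Our folk theorems concern perfect equilibria of the game in which automata are chosen. The tests that justify the strong player's resistance may themselves be dominated. Iterated admissibility or properness might therefore bring about the tyranny at smaller values of $m$.

Finally, the results allow lotteries over automata, but not random transitions. An automaton that tosses coins can try passwords without storing them, so our construction for connected opponents would no longer occupy its memory. Whether such a player has some other way of remaining stubborn is open.

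## References

AUMANN, R. J., AND SORIN, S. (1989). "Cooperation and Bounded Recall," *Games Econ. Behav.* **1**, 5–39.

BEN-PORATH, E. (1993). "Repeated Games with Finite Automata," *J. Econ. Theory* **59**, 17–32.

CHOW, T. S. (1978). "Testing Software Design Modeled by Finite-State Machines," *IEEE Trans. Software Eng.* **4**, 178–187.

CRIPPS, M. W., AND THOMAS, J. P. (1995). "Reputation and Commitment in Two-Person Repeated Games without Discounting," *Econometrica* **63**, 1401–1419.

FORTNOW, L., AND WHANG, D. (1994). "Optimality and Domination in Repeated Games with Bounded Players," in *Proceedings of the 26th ACM Symposium on Theory of Computing*, pp. 741–749.

GILBOA, I., AND SAMET, D. (1989). "Bounded versus Unbounded Rationality: The Tyranny of the Weak," *Games Econ. Behav.* **1**, 213–221.

LEHRER, E. (1988). "Repeated Games with Stationary Bounded Recall Strategies," *J. Econ. Theory* **46**, 130–144.

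MAKAROV, V. (2020). "Playing Odds and Evens with Finite Automata," arXiv:2005.04486.

MOORE, E. F. (1956). "Gedanken-Experiments on Sequential Machines," in *Automata Studies* (C. E. Shannon and J. McCarthy, Eds.), pp. 129–153. Princeton: Princeton Univ. Press.

NEYMAN, A. (1985). "Bounded Complexity Justifies Cooperation in the Finitely Repeated Prisoners' Dilemma," *Econ. Lett.* **19**, 227–229.

NEYMAN, A. (1998). "Finitely Repeated Games with Finite Automata," *Math. Oper. Res.* **23**, 513–552.

NEYMAN, A., AND SPENCER, J. (2010). "Complexity and Effective Prediction," *Games Econ. Behav.* **69**, 165–168.

PAPADIMITRIOU, C. H., AND YANNAKAKIS, M. (1994). "On Complexity as Bounded Rationality," in *Proceedings of the 26th ACM Symposium on Theory of Computing*, pp. 726–733.

PUTERMAN, M. L. (1994). *Markov Decision Processes*. New York: Wiley.

SELTEN, R. (1975). "Reexamination of the Perfectness Concept for Equilibrium Points in Extensive Games," *Int. J. Game Theory* **4**, 25–55.

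STOCKMEYER, L. J. (1974). *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.

WATSON, J. (1996). "Reputation in Repeated Games with No Discounting," *Games Econ. Behav.* **15**, 82–109.
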